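\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\g{\mathbf g}
\def\e{\mathbf e}
\def\w{\mathbf w}
\def\X{\mathbf X}
\def\I{\mathbf I}
\def\one{\mathbf 1}
\def\Sig{\boldsymbol\Sigma}
\def\Sigh{\widehat{\boldsymbol\Sigma}}
\def\dx{D_{\mathcal X}}
\def\vs{\mathrm{VS}}
\def\tr{\operatorname{tr}}
\def\Real{\operatorname{Re}}
\def\Corner{\mathrm{Corner}}
\def\dd{\mathrm d}

\title{Correcting the bias in least squares regression\\
with optimally few unlabeled samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

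\begin{abstract}
The least squares solution of an i.i.d.\ sample in $\R^d$ becomes unbiased
once $d$ volume-rescaled points are added to it. We determine how many
unlabeled draws from an unknown input distribution are needed to produce these
points. Let $K$ bound the leverage scores. Derezi\'nski, Warmuth and Hsu use
$O(Kd)$ draws and need the covariance matrix to relative accuracy
$1/\sqrt{2d}$. We give an exact polynomial time sampler which needs the
covariance only up to an arbitrary factor $\kappa$ and uses
$O(K\ln(2d\kappa))$ draws in expectation. We prove a matching lower bound, and
show that exact sampling from the knowledge of $K$ alone is impossible. With
no side information at all, we select $d$ out of $n$ draws with total
variation error at most $d(1-1/K)^n$, which is within a factor of two of the
minimax error whenever it is below one. Both samplers pick a random corner of
a complex polyhedron built from the data.
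\end{abstract}

\section{INTRODUCTION}

Averaging independent estimators removes their variance but leaves their bias
untouched, and in random design regression the least squares solution is
usually biased. Derezi\'nski, Warmuth and Hsu \cite{DWH19} found a remedy that
needs no model of the responses. Let $\dx$ be the input distribution and
$\Sig=\E[\x\x^\top]$. It is enough to add to the sample the rows of a random
$d\times d$ matrix $\X$ with the \emph{volume-rescaled} law
\begin{equation}\label{eq:vs}
 \vs(\dd\X)=\frac{\det(\X)^2}{d!\,\det(\Sig)}\;\dx^d(\dd\X).
\end{equation}
This costs only $d$ extra responses. However, when $\dx$ is unknown, the $d$
points have to be extracted from a much longer stream of unlabeled draws.

The length of that stream is governed by the leverage scores
$\ell(\x)=\x^\top\Sig^{-1}\x$. Suppose that $\ell\le K$ on the support of
$\dx$. If $\Sig$ is known exactly, then $O(K\ln d)$ draws suffice, by the
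algorithm of \cite{HKPV06} combined with rejection sampling. The main
algorithmic theorem of \cite{DWH19} tolerates a relative error of
$1/\sqrt{2d}$ in $\Sig$, at the price of $O(Kd)$ draws. We show that neither
this accuracy nor this price is needed:
\begin{enumerate}
\item If $\Sig$ is known up to a factor $\kappa>1$, then exact sampling from
 \eqref{eq:vs} takes $O(K\ln(2d\kappa))$ draws in expectation. This is our
 main result (Theorem~\ref{t:exact}). It is optimal up to an absolute constant
 for all $d$, $\kappa$ and $K\ge d+2$ (Theorem~\ref{t:lower}).
\item If nothing is known about $\Sig$, then error $\delta\le\frac12$ is
 attained with $\lceil K\ln\frac d\delta\rceil$ draws (Theorem~\ref{t:free}),
 while $(K-1)\ln\frac d{2\delta}$ draws are necessary.
\end{enumerate}

\paragraph{Related work.}
The sampler of \cite{DWH19} extends the determinantal rejection sampling of
\cite{DWH18} and reappears in the journal version \cite{DWH22}. Related exact
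samplers for determinantal point processes on finite sets are given in
\cite{Der19,DCV19}. These methods accept or reject a whole pool of points
according to its determinant. The determinant must therefore concentrate,
which is why the pools have size of order $d^2$ even when $K=d$. Anari, Liu
and Vuong \cite{ALV22} passed this barrier for \emph{approximate} sampling of
strongly Rayleigh distributions on a finite set. Their Markov chain uses pools
of size $O(K)$, and the number of pools is polylogarithmic in the size of the
ground set. We know of no earlier \emph{exact} sampler that improves on
$O(Kd)$ draws for general $\dx$ without knowing $\Sig$ exactly.

Several of our ingredients come from elsewhere. For $d=1$, the rule in
Theorem~\ref{t:free} picks the point maximizing $x_i^2/t_i$ for uniform $t_i$.
This is the ranking used in priority sampling \cite{DLT07}, and it was
analyzed as a parameter-free form of approximate rejection sampling by Shin,
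Pang and Jun \cite{SPJ26}, who call it the uniform race. The normalization in
Lemma~\ref{l:corner} can be read as a case of the fact that the complex
Monge--Amp\`ere equilibrium measure of a compact set has a fixed total mass
\cite{BT82}. We claim no novelty for it, but give an elementary proof that
also yields a sampler. The pivot rule in that proof resembles the lifting rule
of event-chain Monte Carlo \cite{HMKK17}. The exact algorithm uses Bernoulli
factories \cite{NP05,Hub16}, whose use for perfect simulation is illustrated
by \cite{LDL14}, and the Poisson coin of \cite{BR05}.

\paragraph{Notations and assumptions.}
Examples $(\x,y)\sim D$ have finite second moments, $\Sig$ is invertible, and
$\w_D^*=\Sig^{-1}\E[\x y]$. Since $\E[\ell(\x)]=d$, any bound $K$ on $\ell$
satisfies $K\ge d$. We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$, and
$\X_B$ for the matrix with rows $\x_i^\top$, $i\in B$. The symbol $\dd\g$
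denotes Lebesgue measure on $\C^d$, and $\g^*$ is the conjugate transpose. A
$p$-coin shows heads with probability $p$. Running times count exact real
operations, including elementary functions and uniform random numbers. Points
may carry tags, which the samplers ignore and return with them.

We use two facts from \cite{DWH19}. The first is the continuous Cauchy--Binet
formula: for bounded $f\ge0$,
\begin{equation}\label{eq:cb}
 \E_{\X\sim\vs}\Big[\prod_{i=1}^d f(\x_i)\Big]
 =\frac{\det(\E[f(\x)\,\x\x^\top])}{\det(\Sig)}.
\end{equation}
Replacing $f$ by $1+uf$ and differentiating at $u=0$ gives
\begin{equation}\label{eq:marginal}
 \E_{\X\sim\vs}\Big[\sum_{i=1}^d f(\x_i)\Big]=\E[\ell(\x)f(\x)].
\end{equation}
The second is the \emph{augmentation theorem}: if $k\ge0$ i.i.d.\ examples are
joined with the rows of an independent $\X\sim\vs$, labeled independently
according to $D_{\mathcal Y|\x}$, then the least squares solution of the $k+d$
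examples has expectation $\w_D^*$.

\subsection{Statistical Results}

All our samplers rest on one way of choosing $d$ out of $n$ vectors.

\begin{definition}
Let $\x_1,\dots,\x_n$ span $\R^d$ and let $t_1,\dots,t_n>0$ be their
\emph{heights}. A \emph{basis} is a $d$-set $B\subseteq[n]$ with
$\det(\X_B)\ne0$. Given a basis and phases $\theta\in(\R/2\pi\mathbb Z)^B$,
let $\g\in\C^d$ solve
\[
 \x_i^\top\g=\sqrt{t_i}\,e^{\mathrm i\theta_i},\qquad i\in B.
\]
The pair $(B,\theta)$ is a \emph{corner}, located at $\g$, if
$|\x_j^\top\g|^2\le t_j$ for all $j\in[n]$. The \emph{corner measure} is
obtained by putting the measure $\dd\theta/(2\pi)^d$ on the phases of every
basis and restricting it to the corners.
\end{definition}

Call a probability density $\varphi$ on $[0,\infty)$ \emph{dyadic} if it is
constant on each interval $(2^k,2^{k+1}]$, $k\in\mathbb Z$.

\begin{lemma}\label{l:corner}
Fix vectors $\x_1,\dots,\x_n$ spanning $\R^d$ and draw their heights
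independently from a dyadic density. Almost surely, the corner measure is a
probability measure. A corner can be drawn from it in time
$O(n^2d^2\ln(2n))$, in expectation over the heights and the algorithm.
\end{lemma}

The procedure $\Corner(n,\varphi)$ draws $n\ge d$ points from $\dx$ and gives
them independent heights with density $\varphi$. It fails if the points do not
span $\R^d$. Otherwise it draws a corner and returns its location $\g$ and the
matrix $\X=\X_B$, with the rows in random order. We write $\Corner(n)$ when
$\varphi$ is uniform on $[0,1]$. Note that $\Corner(n)$ is told nothing about
$\dx$.

\begin{theorem}\label{t:free}
Let $\rho$ be the law of the matrix returned by $\Corner(n)$, with failure
counted as a separate outcome. For every $\dx$,
\[
 d_{\mathrm{TV}}(\rho,\vs)\le
 \E\Big[\ell(\x)\Big(1-\frac1{\ell(\x)}\Big)_+^{n}\Big].
\]
If $\ell\le K$ on the support of $\dx$, then for every event $A$,
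\[
 \rho(A)\ge(1-\Delta_n)\,\vs(A),\qquad\text{where }\ \Delta_n=d\,(1-1/K)^n.
\]
\end{theorem}

Thus, outside a rare event, the bias can be corrected just by \emph{deleting}
examples.

\begin{corollary}\label{c:delete}
Let $\ell\le K$, $0<\delta\le\frac12$ and $n=\lceil K\ln\frac d\delta\rceil$.
Given $k\ge n$ i.i.d.\ examples, run $\Corner(n)$ on the first $n$ inputs and
delete the $n-d$ examples that it does not select. Let $\widehat\w$ be the
least squares solution of the remaining examples. Then, on an extension of the
probability space, there is an event $\mathcal E$ of probability $1-\delta$
with $\E[\widehat\w\mid\mathcal E]=\w_D^*$.
\end{corollary}
\begin{proof}
We have $n\ge d$ and $\Delta_n\le\delta$. Given the output $\X$, let
$\mathcal E$ occur with probability
$(1-\delta)\frac{\dd\vs}{\dd\rho}(\X)\le1$. Conditioned on $\mathcal E$, the
matrix $\X$ has law $\vs$ and is independent of the last $k-n$ examples. The
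selection ignores the responses, so the augmentation theorem applies.
\end{proof}

For comparison, the method of \cite{DWH19} reaches a guarantee of this kind by
first spending $O(Kd\ln\frac d\delta)$ draws on estimating $\Sig$.

\subsection{Two Simple Examples}

Let $d=2$, $n=3$ and $\x_1+\x_2+\x_3=\mathbf 0$, and suppose that
$\sqrt{t_1},\sqrt{t_2},\sqrt{t_3}$ are the sides of a triangle. The basis
$\{1,2\}$ gives a corner when
$|\sqrt{t_1}e^{\mathrm i\theta_1}+\sqrt{t_2}e^{\mathrm i\theta_2}|\le\sqrt{t_3}$.
The measure of such phases is $1/\pi$ times the angle opposite the third side.
Here the normalization in Lemma~\ref{l:corner} says that the angles of a
triangle add up to $\pi$.

Next, let $\dx$ put mass $1/K$ on each coordinate vector $\e_j$ and the rest
on $\mathbf 0$. A volume-rescaled sample consists of all $d$ coordinate
vectors, so producing it amounts to collecting $d$ coupons, and $\Delta_n$ is
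the expected number of coupons missing after $n$ draws. Theorem~\ref{t:free}
says that this union bound is valid for every distribution with $\ell\le K$.

\subsection{Sampling Algorithms}

A small error in total variation need not give a small bias, since the least
squares solution is unbounded. For unconditional unbiasedness we want exact
samples. Given $\Sigh\succ0$, $\kappa\ge1$ and $K\ge d$, let
$\mathcal D(\Sigh,\kappa,K)$ be the class of distributions $\dx$ with
\[
 \kappa^{-1}\Sigh\preceq\Sig\preceq\Sigh
 \qquad\text{and}\qquad \ell\le K\ \text{ on the support.}
\]

\begin{theorem}\label{t:exact}
There is an algorithm which, given $\Sigh,\kappa,K$ and i.i.d.\ draws from any
$\dx\in\mathcal D(\Sigh,\kappa,K)$, returns $d$ of the draws with joint law
exactly $\vs$. With $m=K\ln(2d\kappa)$, its expected number of draws is $O(m)$
and its expected running time is $O(m^2d^2\ln(2m))$.
\end{theorem}

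By the augmentation theorem, $O(K\ln(2d\kappa))$ unlabeled draws and $d$
responses therefore remove the bias of any i.i.d.\ sample completely. The
hypothesis of \cite{DWH19} is that
$(1-\epsilon)\Sig\preceq\Sigh\preceq(1+\epsilon)\Sig$ with
$\epsilon=1/\sqrt{2d}$. After rescaling $\Sigh$ it implies ours with
$\kappa=6$, so in that setting the number of draws falls from $O(Kd)$ to
$O(K\ln(2d))$.

\begin{remark}\label{r:compare}
With probability $1-\delta$, the algorithm of \cite{DWH19} uses
$O(Kd\ln^2\frac1\delta)$ draws and $O(Kd^3\ln^2\frac1\delta)$ time.
Appendix~\ref{a:variants} gives two exact variants of our algorithm for
comparison. One uses $O(K\ln\frac{2d\kappa}\delta\ln\frac2\delta)$ draws with
probability $1-\delta$. The other, for $\kappa=O(1)$, uses $O(K\ln(2d))$ draws
and $O(Kd^2\ln(2d)+d^4\ln^3(2d))$ time in expectation.
\end{remark}

The following lower bounds, proved in Appendix~\ref{a:lower}, hold even for
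algorithms that may output points they have not drawn.

\begin{theorem}\label{t:lower}
Let $\Sigh\succ0$, $\kappa>1$, $K\ge d$ and
$\mathcal D=\mathcal D(\Sigh,\kappa,K)$.
\begin{enumerate}
\item[(a)] Every algorithm that uses at most $n$ draws has total variation
 error at least $\Delta_n/(1+\Delta_n)$ on some $\dx\in\mathcal D$.
\item[(b)] Every algorithm that is exact on $\mathcal D$ needs at least
 $K(1+\frac12+\dots+\frac1d)$ expected draws on some $\dx\in\mathcal D$. If
 $K\ge d+2$, it also needs at least $\frac K2\ln\kappa$ expected draws on some
 $\dx\in\mathcal D$.
\item[(c)] If $K\ge d+2$, no algorithm stops almost surely and is exact on all
 distributions with $\ell\le K$.
\end{enumerate}
\end{theorem}

\section{THE LAW OF A RANDOM CORNER}

We assume Lemma~\ref{l:corner} for now and prove it in
Section~\ref{s:pivot}. The reason for working over $\C$ is that the map
$\g\mapsto\X\g$ on $\C^d$ has real Jacobian $\det(\X)^2$, which is the
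rescaling factor in \eqref{eq:vs}.

For $n\ge d$, define a measure on $\C^d$ by
\[
 \gamma_n(\dd\g)=\frac{n!\,\det(\Sig)}{(n-d)!\,\pi^d}\,
 (1-\g^*\Sig\g)^{n-d}\,\one_{[\g^*\Sig\g<1]}\,\dd\g .
\]
This is a probability measure. Indeed, polar coordinates show that the squared
moduli of the coordinates of $\Sig^{1/2}\g$, together with $1-\g^*\Sig\g$,
follow the Dirichlet distribution with parameters $(1,\dots,1,n-d+1)$. In
particular each squared modulus is $\mathrm{Beta}(1,n)$. The law of
$\Sig^{1/2}\g$ is also unitarily invariant, so for $\x\in\R^d$ and $h>0$,
\begin{equation}\label{eq:gamma}
 \gamma_n\big(|\x^\top\g|^2>h\big)=\Big(1-\frac h{\ell(\x)}\Big)_+^n,
 \qquad
 \E_{\gamma_n}\|\g\|^2=\frac{\tr(\Sig^{-1})}{n+1},
\end{equation}
where the first expression is zero if $\ell(\x)=0$.

\begin{lemma}\label{l:law}
Let $\varphi\le1$ be a dyadic density and put
$w(\g,\X)=\prod_{i=1}^d\varphi(|\x_i^\top\g|^2)$. On the event that
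$\Corner(n,\varphi)$ does not fail, its output has the sub-probability law
\[
 Q(\dd\g,\dd\X)=w(\g,\X)\,\lambda(\dd\g)\,\vs(\dd\X)
\]
for a measure $\lambda\ge\gamma_n$ on $\C^d$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the distribution function of $\varphi$. By symmetry, $Q$ is
$\binom nd$ times the contribution of the basis $B=[d]$. Fix a nonsingular
$\X=\X_B$ and change variables from $(t_B,\theta)$ to $\g$. In polar
coordinates, $\dd t_i\,\dd\theta_i/(2\pi)$ is $1/\pi$ times Lebesgue measure
for $\sqrt{t_i}e^{\mathrm i\theta_i}\in\C$. Hence
\begin{equation}\label{eq:jacobian}
 \dd t_B\,\frac{\dd\theta}{(2\pi)^d}=\det(\X_B)^2\,\frac{\dd\g}{\pi^d},
\end{equation}
and the density of $t_B$ becomes $w(\g,\X)$. The other $n-d$ pairs
$(\x_j,t_j)$ are independent, and each satisfies $|\x_j^\top\g|^2\le t_j$ with
probability $1-\E[\Phi(|\x^\top\g|^2)]$. This proves the formula, with
\[
 \lambda(\dd\g)=\frac{n!\,\det(\Sig)}{(n-d)!\,\pi^d}\,
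 \big(1-\E[\Phi(|\x^\top\g|^2)]\big)^{n-d}\,\dd\g .
\]
Since $\Phi(t)\le\min\{t,1\}$ and $\E|\x^\top\g|^2=\g^*\Sig\g$, we have
$\lambda\ge\gamma_n$.
\end{proof}

Because the corner measure has mass one, no random normalizing constant appears
in this calculation, and so nothing needs to concentrate.

\begin{proof}[Proof of Theorem~\ref{t:free}]
For uniform heights, $w(\g,\X)$ is the indicator that $|\x_i^\top\g|^2\le1$
for all rows of $\X$. Lemma~\ref{l:law}, \eqref{eq:gamma} and a union bound
give
\[
 \rho(\dd\X)\ge\Big(1-\sum_{i=1}^d\big(1-1/\ell(\x_i)\big)_+^n\Big)\vs(\dd\X).
\]
The first claim follows from \eqref{eq:marginal}, and the second from
$\ell(\x_i)\le K$.
\end{proof}

Lemma~\ref{l:law} also gives a slow exact sampler, which will serve as a
subroutine.

\begin{lemma}\label{l:slow}
Suppose that $\|\x\|^2\le K$ on the support of $\dx$ and
$\Sig\succeq\beta\I$. Let $n'=\lceil2Kd/\beta\rceil$, and repeat $\Corner(n')$
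until it returns $(\g,\X)$ with $K\|\g\|^2\le1$. Then $\X\sim\vs$, and the
expected number of repetitions is at most two.
\end{lemma}
\begin{proof}
Note that $n'\ge d$, because $\beta\le K$. If $K\|\g\|^2\le1$, then
$w(\g,\X)=1$ by the Cauchy--Schwarz inequality, so on this event $Q$ is the
product of $\lambda$ and $\vs$. By \eqref{eq:gamma} and Markov's inequality,
the event has probability at least
$\gamma_{n'}(K\|\g\|^2\le1)\ge1-\frac{Kd}{\beta(n'+1)}\ge\frac12$.
\end{proof}

\section{EXACT ALGORITHM}\label{s:exact}

The slow sampler loses a factor of $d$ because it makes $|\x^\top\g|$ small
for \emph{every} possible $\x$. We will only need it to be small for each
fixed $\x$ and \emph{most} $\g$. The remaining distortion is removed by two
rejection steps. Their acceptance probabilities depend on $\dx$ and cannot be
computed, but coins with these probabilities can be simulated.

\begin{lemma}\label{l:factory}
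Given independent flips of a $p$-coin with unknown $p\le\frac14$, one can flip
a $\frac p{1-p}$-coin with $O(1)$ flips and operations in expectation.
\end{lemma}
\begin{proof}
Huber's factory \cite{Hub16} produces a $Cp$-coin, for known $C>1$ and
$\epsilon>0$ with $Cp\le1-\epsilon$, from at most $9.5\,C/\epsilon$ expected
flips, with constant work per flip. Take $C=2$ and $\epsilon=\frac12$. Draw
$J\ge1$ with $\Pr(J=k)=2^{-k}$, and report heads if $J$ independent $2p$-coins
all show heads. This happens with probability $\sum_{k\ge1}p^k=\frac p{1-p}$.
\end{proof}

When each flip has a random cost, independent from flip to flip, Wald's
identity bounds the expected total cost by a constant times the expected cost
of one flip.

The law \eqref{eq:vs} is equivariant under invertible linear maps, so we
assume that $\Sigh=\I$. Then $\kappa^{-1}\I\preceq\Sig\preceq\I$, and
$\|\x\|^2\le\ell(\x)\le K$ on the support. Let $H$ be the power of two in
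$[16d\kappa,32d\kappa)$, and set
\[
 n=\lceil12K\ln H\rceil,\qquad
 \eta=d\,e^{-n/(2K)}\le H^{-5},\qquad L=\ln(2H-1).
\]
We use the following dyadic probability density and ball:
\[
 \varphi=\one_{[0,1/2]}+e^{-L}\,\one_{(1/2,H]},\qquad
 G=\{\g\in\C^d:K\|\g\|^2\le H\}.
\]
A \emph{trial} is a call to $\Corner(n,\varphi)$. It \emph{succeeds} if it
returns $(\g,\X)$ with $\g\in G$. Call $\x$ \emph{high} for $\g$ if
$|\x^\top\g|^2>\frac12$, and \emph{low} otherwise. For $\g\in G$ and $\x$ in
the support we have $|\x^\top\g|^2\le H$. Thus $\varphi(|\x^\top\g|^2)$ equals
$1$ for low points and $e^{-L}$ for high points. With $w$ and $\lambda$ from
Lemma~\ref{l:law}, define
\[
 b(\g)=\int w(\g,\X')\,\vs(\dd\X'),\qquad
 a(\X)=\int_G w(\g,\X)\,b(\g)\,\lambda(\dd\g).
\]

\begin{algorithm}[H]
\caption{Exact volume-rescaled sampling}\label{alg:exact}
\begin{algorithmic}[1]
\LOOP
\STATE Run a trial, obtaining $(\g,\X)$. If it does not succeed, start a new round.
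\STATE Flip a $b(\g)$-coin (Lemma~\ref{l:b}). On tails, start a new round.
\STATE Flip a $\frac1{2a(\X)}$-coin (Lemma~\ref{l:a}). On heads, \textbf{return} $\X$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The first coin does not reduce the distortion. Its purpose is to turn the
density of $\X$ with respect to $\vs$ into $a(\X)$, which is an expectation
over a fresh trial and can therefore be divided out by the second coin.

We record one estimate. Since $ue^{-u}$ decreases for $u\ge1$ and $n\ge2K$,
equation \eqref{eq:gamma} gives, for $\x$ in the support,
\begin{equation}\label{eq:high}
 \gamma_n(\x\text{ is high for }\g)\le e^{-n/(2\ell(\x))}
 \le\frac{\ell(\x)}K\cdot\frac\eta d\le\frac\eta d .
\end{equation}
Let $Q_0$ be $\gamma_n\otimes\vs$ restricted to the pairs $(\g,\X')$ in which
all rows of $\X'$ are low for $\g$. By Lemma~\ref{l:law} and \eqref{eq:high},
\begin{equation}\label{eq:q0}
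 Q\ge Q_0,\qquad\text{and $Q_0$ has total mass at least }1-\eta .
\end{equation}

\begin{lemma}\label{l:a}
If the rows of $\X$ lie in the support of $\dx$, then
$\frac34\le a(\X)\le1$, and a $\frac1{2a(\X)}$-coin can be flipped using
$O(1)$ trials in expectation.
\end{lemma}
\begin{proof}
Run a fresh trial. If it succeeds with location $\g$, flip a
$w(\g,\X)$-coin, and otherwise report tails. The $\g$-marginal of $Q$ is
$b(\g)\lambda(\dd\g)$, so this is an $a(\X)$-coin. It certainly shows heads if
$\g\in G$ and all rows of $\X$ are low for $\g$. By \eqref{eq:gamma},
$\gamma_n(G^c)\le\frac{Kd\kappa}{(n+1)H}\le\frac1{16}$. Together with
\eqref{eq:high} and \eqref{eq:q0}, this gives
\[
 a(\X)\ge(1-\eta)-\tfrac1{16}-\eta\ge\tfrac34 .
\]
Now apply Lemma~\ref{l:factory} to $p=1-a(\X)$, and use
$\frac1{2a(\X)}=\frac12+\frac12\cdot\frac p{1-p}$.
\end{proof}

The obvious way to flip a $b(\g)$-coin needs an exact sample from $\vs$. The
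next lemma calls the slow sampler only after it has seen a high point, which
is rare.

\begin{lemma}\label{l:b}
Let $\g\in G$ and $q(\g)=\dx(\x\text{ is high for }\g)$. A $b(\g)$-coin can be
flipped using, in expectation, $3KL$ draws and $O(KL\,q(\g))$ calls to the
sampler of Lemma~\ref{l:slow}, each with $n'\le KH^2$.
\end{lemma}
\begin{proof}
For $s\in[0,L]$, let $\x^{(s)}=\x$ if $\x$ is low and
$\x^{(s)}=e^{-s/2}\x$ if $\x$ is high. Put
$\Sig_s=\E[\x^{(s)}\x^{(s)\top}]$ and
$r(s,\x)=e^{-s}\,\x^\top\Sig_s^{-1}\x/(3K)$. Since
$\Sig_s\succeq e^{-s}\Sig$, we have $r(s,\x)\le\frac13$ on the support. By
\eqref{eq:cb}, $b(\g)=\det(\Sig_L)/\det(\Sig_0)$. Differentiating
$\ln\det(\Sig_s)$ gives
\begin{equation}\label{eq:logb}
 -\ln b(\g)=3K\int_0^L\E\big[\one_{[\x\text{ high}]}\,r(s,\x)\big]\,\dd s .
\end{equation}
Draw a $\mathrm{Poisson}(3KL)$ number of independent pairs $(s,\x)$, with $s$
uniform on $[0,L]$ and $\x\sim\dx$. For each pair in which $\x$ is high, flip
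an $r(s,\x)$-coin. The number of heads is Poisson with mean \eqref{eq:logb},
so it is zero with probability $b(\g)$. The expected number of
$r(s,\x)$-coins is $3KL\,q(\g)$.

It remains to flip an $r$-coin, where $r=r(s,\x_0)$ for a given pair
$(s,\x_0)$. Let $\y=e^{-s/2}\x_0/\sqrt{3K}$, so that
$r=\y^\top\Sig_s^{-1}\y$. Let $D'$ be the distribution which yields a tagged
copy of $\y$ with probability $\frac12$, and otherwise yields $\x^{(s)}$ for a
fresh $\x\sim\dx$. Its points have squared norm at most $K$, and its second
moment matrix is
\[
 \tfrac12(\Sig_s+\y\y^\top)\succeq\tfrac1{4H\kappa}\,\I .
\]
So Lemma~\ref{l:slow} applies to $D'$ with
$n'=\lceil8Kd\kappa H\rceil\le KH^2$. By \eqref{eq:cb}, a volume-rescaled
sample from $D'$ contains no tagged point with probability
$\det(\Sig_s)/\det(\Sig_s+\y\y^\top)=\frac1{1+r}$. The opposite event is a
$p$-coin with $p=\frac r{1+r}\le\frac14$, and Lemma~\ref{l:factory} turns it
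into a coin with probability $\frac p{1-p}=r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
All coins use fresh draws. By Lemma~\ref{l:law}, one round of
Algorithm~\ref{alg:exact} returns a matrix in a given event $A$ with
probability
\[
 \int_A\frac1{2a(\X)}\int_G b(\g)\,w(\g,\X)\,\lambda(\dd\g)\;\vs(\dd\X)
 =\tfrac12\,\vs(A).
\]
So the output has law exactly $\vs$, and the expected number of rounds is two.

We now bound the expected cost of a round. Apart from the slow sampler, it
uses $O(1)$ trials and at most $3KL$ further draws. This amounts to $O(n)$
draws and, by Lemma~\ref{l:corner}, $O(n^2d^2\ln n)$ time.

To count the calls to the slow sampler, split $Q=Q_0+(Q-Q_0)$. Averaging the
middle bound of \eqref{eq:high} over $\x\sim\dx$ gives
$\int q\,\dd\gamma_n\le\eta/K$. By \eqref{eq:q0}, the measure $Q-Q_0$ has mass
at most $\eta$. For $\g\in G$, Markov's inequality gives
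$q(\g)\le2\g^*\Sig\g\le2H/K$. Hence
\[
 \int_{\g\in G}q(\g)\,\dd Q\le\frac\eta K+\frac{2H\eta}K\le\frac{3H\eta}K .
\]
A round therefore flips at most $9LH\eta\le9L/H^4$ of the $r$-coins in
expectation. Each of them costs $O(KH^2)$ draws and $O(K^2H^4d^2\ln(KH))$ time
in expectation. Their total contribution is $O(K)$ draws and
$O(K^2d^2L\ln(KH))=O(n^2d^2\ln n)$ time. Since $n=O(K\ln(2d\kappa))$, the
theorem follows.
\end{proof}

\section{FINDING A CORNER}\label{s:pivot}

In this section we prove Lemma~\ref{l:corner}. We start from a tiny polydisc,
whose corners are easy to sample, inflate it, and follow a corner of its
intersection with the polyhedron.

\paragraph{Normalization.}
Condition on the interval $(2^{k_i},2^{k_i+1}]$ containing each $t_i$, and
replace $(\x_i,t_i)$ by $(2^{-k_i/2}\x_i,2^{-k_i}t_i)$. This leaves the
corners unchanged and makes the heights independent and uniform on $[1,2]$. A
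linear change of coordinates does not affect which pairs $(B,\theta)$ are
corners, so we also assume that $\sum_{i\le n}\x_i\x_i^\top=\I$.

Add \emph{auxiliary} vectors $\x_{n+k}=\e_k$, $k\in[d]$, again with
independent uniform heights in $[1,2]$. Let $N=n+d$, and let $v_i=1$ for
auxiliary indices and $v_i=0$ for the original ones. At time $\tau=e^s>0$,
constraint $i\in[N]$ reads
\[
 |z_i|\le\sqrt{t_i}\,\tau^{v_i},\qquad\text{where }z_i=\x_i^\top\g .
\]

\paragraph{Edges.}
For heights $t$, a basis $B\subseteq[N]$ and phases $\theta$, let $\g(\tau)$
solve $z_i=\sqrt{t_i}\,\tau^{v_i}e^{\mathrm i\theta_i}$ for $i\in B$. It is an
affine function of $\tau$. Each constraint thus compares a convex function of
$\tau$ with an affine one, so the times at which $\g(\tau)$ satisfies all $N$
constraints form an interval. If this interval has positive length, we call
$(t,B,\theta)$ an \emph{edge}. Let $M$ be the measure
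$\dd t\,\dd\theta/(2\pi)^d$ on the edges with $t\in[1,2]^N$, summed over $B$.
It is finite.

An edge is \emph{initial} if its interval extends to $0$. As $\tau\to0$, the
auxiliary constraints force $\g\to\mathbf 0$, so the basis of an initial edge
consists of the auxiliary indices. Conversely, this basis gives an initial
edge for all $t$ and $\theta$. Hence the restriction $M_{\rm init}$ of $M$ to
the initial edges is a probability measure.

An edge is \emph{terminal} if its interval is unbounded. The original
constraints keep $\g$ bounded, so this happens exactly when $B\subseteq[n]$,
in which case $\g(\tau)$ is constant. Thus the terminal edges are the corners
of the original system, and the restriction $M_{\rm term}$ of $M$ to them is
$\dd t$ times the corner measure.

\paragraph{Junctions.}
Let $C\subseteq[N]$ be a set of size $d+1$ that contains a basis. A
\emph{junction} of type $C$ is a triple $(t,\g,s)$, with $t\in[1,2]^N$, at
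which the constraints in $C$ are tight and all others hold strictly. We use
$(\g,s,t_{[N]\setminus C})$ as coordinates, since
$t_i=|z_i|^2e^{-2v_is}$ for $i\in C$. Cramer's rule gives coefficients
$c_i=\pm\det(\X_{C\setminus i})$ with $\sum_{i\in C}c_i\x_i=\mathbf 0$. Define
\[
 u_i=c_iz_i,\qquad V=\sum_{i\in C}v_iu_i,\qquad
 F_i=\Real(V\bar u_i),\qquad W=\pi^{-d}\prod_{i\in C}e^{-2v_is}.
\]
Since $\sum_{i\in C}u_i=0$, we have the conservation law
\begin{equation}\label{eq:conserve}
 \sum_{i\in C}F_i=0 .
\end{equation}

\begin{lemma}\label{l:flux}
For $M$-almost every edge $(t,B,\theta)$, each endpoint of its interval that
lies in $(0,\infty)$ is a junction of some type $C=B\cup\{j\}$ with $F_j\ne0$.
Up to a null set, the edges with basis $C\setminus j$ that end (respectively,
start) at a junction of type $C$ correspond one-to-one to the junctions of
type $C$ with $F_j<0$ (respectively, $F_j>0$). Under this correspondence, $M$
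becomes
\[
 2W|F_j|\;\dd\g\,\dd s\,\dd t_{[N]\setminus C}.
\]
\end{lemma}
\begin{proof}
If $C\setminus j$ is not a basis, then $c_j=0$ and $F_j=0$. So let
$B=C\setminus j$ be a basis. On the open set where $z_i\ne0$ for all $i\in C$,
consider the smooth map
\[
 \Psi:(\g,s,t_{[N]\setminus C})\mapsto(t,\theta),\qquad
 t_i=|z_i|^2e^{-2v_is}\ \ (i\in C),\quad\theta_i=\arg z_i\ \ (i\in B),
\]
between spaces of dimension $N+d$. We compute its Jacobian in two steps. For
fixed $s$, formula \eqref{eq:jacobian} applied to the vectors
$e^{-v_is}\x_i$ gives
\begin{equation}\label{eq:step1}
 \dd t_B\,\frac{\dd\theta}{(2\pi)^d}
 =\frac{c_j^2}{\pi^d}\prod_{i\in B}e^{-2v_is}\;\dd\g
 =\frac{W|u_j|^2}{t_j}\,\dd\g .
\end{equation}
Next fix $(t_B,\theta)$ and vary $s$. Then $\partial_su_i=v_iu_i$ for
$i\in B$, so $\partial_su_j=-\sum_{i\in B}v_iu_i=v_ju_j-V$. Therefore
\begin{equation}\label{eq:step2}
 \partial_s\big(|z_j|^2e^{-2v_js}\big)=-2t_j\Real(V/u_j)
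 =-\frac{2t_jF_j}{|u_j|^2}.
\end{equation}
Multiplying the two factors shows that $\Psi$ pulls
$\dd t\,\dd\theta/(2\pi)^d$ back to the density $2W|F_j|$.

By \eqref{eq:step2}, at a junction with $F_j<0$ the path with basis $B$
satisfies constraint $j$ just before time $e^s$ and violates it just after.
The constraints outside $C$ hold nearby, so an edge ends there. Likewise, an
edge starts there if $F_j>0$. An edge has only one end and one start, so
$\Psi$ is injective on each of these two sets of junctions, and the change of
variables formula applies.

Finally, at any endpoint in $(0,\infty)$ of an edge with basis $B$, some
constraint $j\notin B$ is tight. So the edge is the image of that endpoint
under the corresponding map $\Psi$. The points where $F_j=0$ are critical, and
their image is null by Sard's theorem. The points where a constraint outside
$C$ is also tight form a null set, whose image under a smooth map is null.
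\end{proof}

\begin{algorithm}[H]
\caption{Random pivoting}\label{alg:pivot}
\begin{algorithmic}[1]
\STATE $B\leftarrow\{n+1,\dots,n+d\}$, with uniformly random phases $\theta$.
\WHILE{$B\not\subseteq[n]$}
\STATE Move to the end of the edge $(t,B,\theta)$, a junction of some type $C$.
\STATE Draw $i\in C$ with probability proportional to $(F_i)_+$.
\STATE $B\leftarrow C\setminus i$ and $\theta\leftarrow(\arg z_k)_{k\in B}$.
\ENDWHILE
\RETURN $(B,\theta)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{l:corner}]
\emph{Normalization and correctness.} Let $\Pi$ be the kernel on edges given
by one pivot of Algorithm~\ref{alg:pivot}. It preserves $t$. We set it to zero
on terminal edges and on the null set excluded in Lemma~\ref{l:flux}. By that
lemma, $M$ brings to each junction the density $2W\sum_j(-F_j)_+$, which
equals $2W\sum_i(F_i)_+$ by \eqref{eq:conserve}. The pivot rule therefore
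sends the density $2W(F_i)_+$ to the outgoing edge with basis $C\setminus i$.
This is exactly the density of $M$ on that edge. Hence
\begin{equation}\label{eq:balance}
 M=M_{\rm init}+M\Pi .
\end{equation}
Writing $|\cdot|$ for total mass, we have $|M\Pi|=|M|-|M_{\rm term}|$. Since
$M$ is finite, $|M_{\rm term}|=|M_{\rm init}|=1$.

The edge reached after $k$ pivots has the sub-probability law
$M_{\rm init}\Pi^k$, and iterating \eqref{eq:balance} gives
\begin{equation}\label{eq:occupation}
 \sum_{k\ge0}M_{\rm init}\Pi^k\le M .
\end{equation}
So almost surely the algorithm avoids the null set and stops after finitely
many pivots. The law of its last edge is a probability measure dominated by
$M_{\rm term}$, and therefore equals $M_{\rm term}$. The heights of the last
edge are the initial uniform heights. It follows that, for almost every $t$,
the corner measure has mass one and is the conditional law of the output.

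\emph{Running time.} By \eqref{eq:occupation}, Lemma~\ref{l:flux} and
\eqref{eq:conserve}, the expected number of pivots is at most
\begin{equation}\label{eq:pivots}
 \sum_C\int W\sum_{j\in C}|F_j|\;\dd\g\,\dd s\,\dd t_{[N]\setminus C},
\end{equation}
where the integral runs over the junctions of type $C$. Only junctions with
$V\ne0$ contribute. These have a tight auxiliary constraint, so
$\tau^2\le\|\g\|^2=\sum_{i\le n}|z_i|^2\le2n$. Since $|C|>d$, they also have a
tight original constraint, and $\|\x_i\|\le1$ gives
$1\le\|\g\|^2\le2d\tau^2$. Thus $s$ is confined to an interval of length
$\frac12\ln(4nd)$.

By the triangle and Cauchy--Schwarz inequalities,
\[
 \sum_{j\in C}|F_j|\le\Big(\sum_{j\in C}|u_j|\Big)^2
 \le(d+1)\sum_{j\in C}|u_j|^2 .
\]
Fix $s$ and $j\in[N]$. If $u_j\neq0$, then $B=C\setminus j$ is a basis, and
\eqref{eq:step1} with $t_j\le2$ gives
$W|u_j|^2\dd\g\le2\,\dd t_B\,\dd\theta/(2\pi)^d$. Now sum over $C\ni j$ and
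integrate. The result is at most twice the expected mass of the corner measure
of the vectors $(e^{-v_is}\x_i)_{i\ne j}$, with uniform heights in $[1,2]$.
These vectors span $\R^d$, so that mass is one by the first part of the proof.
We conclude that \eqref{eq:pivots} is at most $(d+1)N\ln(4nd)$.

In each pivot we update $\X_B^{-1}$ by a rank one formula, compute the $N$
affine functions $\x_i^\top\g(\tau)$, and solve one quadratic inequality per
constraint. The coefficients $c_i$ are needed only up to a common factor, so
they can be read off from $\x_j^\top\X_B^{-1}$. A pivot thus takes $O(nd)$
time, and the normalization takes $O(nd^2)$. The expected total is
$O(n^2d^2\ln(2n))$.
\end{proof}

\section{CONCLUSIONS}

Producing the $d$ volume-rescaled points that make least squares unbiased
takes $\Theta(K\ln(2d\kappa))$ unlabeled draws when $K\ge d+2$ and the
covariance is known up to a factor $\kappa>1$. In particular, knowing it up to
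a factor polynomial in $d$ already gives the $O(K\ln d)$ bound that previously
required exact knowledge. Without any such knowledge, the minimax error after
$n$ draws lies between $\Delta_n/(1+\Delta_n)$ and $\Delta_n$.

We have not determined the optimal constant for exact sampling, nor the
dependence on $\kappa$ when $d\le K<d+2$. Our running times assume exact
arithmetic, and we do not claim that they are optimal. It would be interesting
to find a faster way to draw a random corner.

\begin{thebibliography}{99}\small

\bibitem{ALV22} N.~Anari, Y.~P.~Liu and T.-D.~Vuong.
Optimal sublinear sampling of spanning trees and determinantal point processes
via average-case entropic independence. \emph{FOCS}, 2022. arXiv:2204.02570.

\bibitem{BT82} E.~Bedford and B.~A.~Taylor.
A new capacity for plurisubharmonic functions. \emph{Acta Math.}, 149, 1982.

\bibitem{BR05} A.~Beskos and G.~O.~Roberts.
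Exact simulation of diffusions. \emph{Ann. Appl. Probab.}, 15, 2005.

\bibitem{Der19} M.~Derezi\'nski.
Fast determinantal point processes via distortion-free intermediate sampling.
\emph{COLT}, 2019. arXiv:1811.03717.

\bibitem{DCV19} M.~Derezi\'nski, D.~Calandriello and M.~Valko.
Exact sampling of determinantal point processes with sublinear time
preprocessing. \emph{NeurIPS}, 2019. arXiv:1905.13476.

\bibitem{DWH18} M.~Derezi\'nski, M.~K.~Warmuth and D.~Hsu.
Leveraged volume sampling for linear regression. \emph{NeurIPS}, 2018.

\bibitem{DWH19} M.~Derezi\'nski, M.~K.~Warmuth and D.~Hsu.
Correcting the bias in least squares regression with volume-rescaled sampling.
\emph{AISTATS}, 2019. arXiv:1810.02453.

\bibitem{DWH22} M.~Derezi\'nski, M.~K.~Warmuth and D.~Hsu.
Unbiased estimators for random design regression. \emph{JMLR}, 23, 2022.
arXiv:1907.03411.

\bibitem{DLT07} N.~Duffield, C.~Lund and M.~Thorup.
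Priority sampling for estimation of arbitrary subset sums.
\emph{J. ACM}, 54, 2007.

\bibitem{HMKK17} J.~Harland, M.~Michel, T.~A.~Kampmann and J.~Kierfeld.
Event-chain Monte Carlo algorithms for three- and many-particle interactions.
\emph{EPL}, 117, 2017.

\bibitem{HKPV06} J.~B.~Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag.
Determinantal processes and independence. \emph{Probab. Surveys}, 3, 2006.

\bibitem{Hub16} M.~Huber.
Nearly optimal Bernoulli factories for linear functions.
\emph{Combin. Probab. Comput.}, 25, 2016.

\bibitem{LDL14} A.~Lee, A.~Doucet and K.~{\L}atuszy\'nski.
Perfect simulation using atomic regeneration with application to sequential
Monte Carlo. Preprint, 2014.

\bibitem{NP05} \c{S}.~Nacu and Y.~Peres.
Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 15, 2005.

\bibitem{SPJ26} S.~Shin, J.~Pang and K.-S.~Jun.
Uniform race: parameter-free approximate rejection sampling.
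arXiv:2609.34639, 2026.

\end{thebibliography}

\appendix

\section{LOWER BOUNDS: PROOFS}\label{a:lower}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
By a linear change of coordinates, we may choose $\Sigh$ as we like.

\emph{Dependence on $d$.} Let $\xi_1,\dots,\xi_d$ be independent and uniform
on $[\kappa^{-1/2},1]$. Let $D_\xi$ put mass $1/K$ on each $\xi_j\e_j$ and the
rest on $\mathbf 0$. Then $D_\xi\in\mathcal D(\I/K,\kappa,K)$, and its
volume-rescaled sample always consists of the $d$ vectors $\xi_j\e_j$. Generate
the draws from an i.i.d.\ sequence of indices in $\{0,\dots,d\}$ that is
independent of $\xi$. If the algorithm stops before index $j$ appears, then
$\xi_j$ is still uniform given everything it has seen, so its output almost
surely does not contain $\xi_j\e_j$.

Let $Y$ be the number of indices in $[d]$ that are missing after $n$ draws.
Then $\E[Y]=\Delta_n$ and $\E[Y(Y-1)]=d(d-1)(1-2/K)^n\le\Delta_n^2$. On
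average over $\xi$, the error after $n$ draws is thus at least
\[
 \Pr(Y>0)\ge\frac{\E[Y]^2}{\E[Y^2]}\ge\frac{\Delta_n}{1+\Delta_n},
\]
which proves (a), the case $\Delta_n=0$ being trivial. An exact algorithm must
almost surely wait for all $d$ indices. This takes $\sum_{j=1}^dK/j$ draws in
expectation, which proves the first part of (b).

\emph{Dependence on $\kappa$.} Let $K\ge d+2$. Let $D_0$ put mass $1/K$ on
each $\e_j$ and the rest on $\mathbf 0$. Obtain $D_1$ from $D_0$ by moving
mass $1/K$ from $\mathbf 0$ to $-\sqrt{\kappa-1}\,\e_1$. Both distributions
belong to $\mathcal D(\Sigh,\kappa,K)$ for
$\Sigh=\mathrm{diag}(\kappa,1,\dots,1)/K$. A volume-rescaled sample contains
$\e_1$ with probability $1$ under $D_0$, and with probability $1/\kappa$ under
$D_1$.

Run an exact algorithm on $D_0$. Let $T$ be its number of draws and $Z$ the
number of zero vectors among them. Under $D_1$, the same sequence of draws is
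$\omega^Z$ times as likely, where $\omega=\frac{K-d-1}{K-d}$. Hence
\begin{equation}\label{eq:lr}
 \frac1\kappa\ge\E_{D_0}[\omega^Z]\ge\omega^{\E_{D_0}[Z]},
\end{equation}
by Jensen's inequality. Wald's identity gives
$\E_{D_0}[Z]=\frac{K-d}K\,\E_{D_0}[T]$, and
$\ln\frac1\omega\le\frac1{K-d-1}\le\frac2{K-d}$. So
$\ln\kappa\le\frac2K\,\E_{D_0}[T]$, which completes (b).

An algorithm as in (c) would satisfy the first inequality of \eqref{eq:lr} for
every $\kappa>1$. But $D_0$ does not depend on $\kappa$, and
$\E_{D_0}[\omega^Z]>0$ because $Z$ is almost surely finite. This is a
contradiction.
\end{proof}

\section{VARIANTS OF THE EXACT ALGORITHM: PROOFS}\label{a:variants}

\begin{proof}[Proof of Remark~\ref{r:compare}]
As in Section~\ref{s:exact}, let $\Sigh=\I$.

For the first variant take $n=\lceil12K\ln H+2K\ln\frac1\delta\rceil$, so that
$\eta\le\delta H^{-5}$. The proof of exactness is unchanged. The expected
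number of $r$-coins over all rounds is at most $18LH\eta\le\delta/2$, so with
probability at least $1-\delta/2$ the slow sampler is never called. In
Lemma~\ref{l:factory}, use the doubling factory of \cite{NP05}. For
$p\le\frac14$, its number of flips exceeds $k$ with probability at most
$C_0e^{-c_0k}$, for absolute constants $C_0,c_0>0$. Now consider in turn the
number of rounds, the total number of $2p$-coins in Lemma~\ref{l:a}, and the
total number of trials. The first is geometric. Each of the others is a sum,
over the preceding counts, of variables whose conditional tails are uniformly
exponential. By Chernoff bounds, with probability at least $1-\delta/2$ all
three are $O(\ln\frac2\delta)$, and the Poisson variables of Lemma~\ref{l:b}
add up to $O(KL\ln\frac2\delta)$. The number of draws is then
$O(n\ln\frac2\delta)$.

For the second variant we thin the stream by approximate leverage scores, as
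in \cite{DWH19}. Keep each draw $\x$ with probability $\|\x\|^2/K$, and pass
$\x/\|\x\|$, tagged with $\x$, to Algorithm~\ref{alg:exact}. The new
distribution has second moment matrix $\Sig/\tr(\Sig)$, so it belongs to
$\mathcal D(\frac\kappa d\I,\kappa^2,\kappa d)$. Thinning multiplies the
density of a $d$-tuple by a constant times $\prod_i\|\x_i\|^2$, and
normalizing divides its squared determinant by $\prod_i\|\x_i\|^2$. The tags
of the output therefore have law $\vs$. For $\kappa=O(1)$,
Theorem~\ref{t:exact} uses $O(d\ln(2d))$ kept points and $O(d^4\ln^3(2d))$
time in expectation. Each kept point costs $K/\tr(\Sig)\le\kappa K/d$ draws in
expectation, and each draw takes $O(d^2)$ time for the change of coordinates.
\end{proof}

\end{document}
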